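\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\SR}{\mathcal{S}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\NN}{\mathcal{N}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}

\title{The Projection Robust Wasserstein Distance between Gaussians:\\
A Constant Duality Gap and Hardness of Approximation}
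\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The projection robust Wasserstein distance $\PP_k$ is the largest Wasserstein distance between $k$-dimensional projections of two measures. The Riemannian block coordinate descent (RBCD) method of Huang, Ma and Lai finds a stationary point of this problem, and the convex relaxation $\SR_k$ gives an upper bound. In general, neither value need be within any constant factor of the optimum. We ask what can be guaranteed globally when the two measures are Gaussian, as in one of the standard benchmarks. We prove that $\PP_k^2\ge\frac{k}{2k-1}\SR_k^2$ in every dimension, for all means and covariances. A greedy algorithm, which only solves eigenvalue problems, achieves this bound to any prescribed accuracy. It also provides a starting point from which RBCD has a global guarantee on nearly Gaussian data. A constant loss is unavoidable. The ratio $\PP_k^2/\SR_k^2$ can be smaller than $0.83$, and it is NP-hard to approximate $\PP_k$ within some constant factor, even for centered Gaussians whose covariances have bounded condition number.
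\end{abstract}

\section{Introduction}

Comparing two high-dimensional distributions through their most different low-dimensional projections is a way to reduce the statistical cost of optimal transport (OT) \cite{PC,NWR}. Let $\mu,\nu$ be probability measures on $\R^d$ with finite second moments, and let $\Pi(\mu,\nu)$ be the set of their couplings. For $\pi\in\Pi(\mu,\nu)$ and $L\in\R^{d\times\ell}$, put
\[
V_\pi:=\E_{(X,Y)\sim\pi}(X-Y)(X-Y)^\top,\qquad
F(L):=\min_{\pi\in\Pi(\mu,\nu)}\Tr(L^\top V_\pi L).
\]
Every coupling of the images of $\mu$ and $\nu$ under $L^\top$ lifts to a coupling of $\mu$ and $\nu$. Hence $F(L)$ is the squared 2-Wasserstein distance $\WW^2$ between these images. The projection robust Wasserstein distance (PRW) and the subspace robust Wasserstein distance (SRW) of Paty and Cuturi \cite{PC} are given by
\begin{equation}\label{eq:def}
\PP_k^2(\mu,\nu):=\max_{U\in\St(d,k)}F(U),\qquad
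\SR_k^2(\mu,\nu):=\min_{\pi\in\Pi(\mu,\nu)}\ \max_{U\in\St(d,k)}\Tr(U^\top V_\pi U),
\end{equation}
where $\St(d,k)=\{U\in\R^{d\times k}\mid U^\top U=I\}$ and $k\in[d]:=\{1,\dots,d\}$. The SRW is a convex problem, and $\PP_k\le\SR_k$.

Lin et al.\ \cite{Lin} computed stationary points of the PRW problem by Riemannian gradient ascent. For discrete measures $\mu_n=\sum_{i=1}^nr_i\delta_{x_i}$ and $\nu_n=\sum_{j=1}^nc_j\delta_{y_j}$, Huang, Ma and Lai \cite{HML} dualized the entropy-regularized inner problem. This turns the max-min problem into the minimization of
\begin{equation}\label{eq:g}
g(u,v,U):=\log\sum_{i,j}\exp\Big(u_i+v_j-\frac1\eta\|U^\top(x_i-y_j)\|^2\Big)-r^\top u-c^\top v
\end{equation}
over $u,v\in\R^n$ and $U\in\St(d,k)$. Their RBCD method reaches an $\epsilon$-stationary point in $O(\epsilon^{-3}\log n)$ iterations; see \cite{JL} for a later development. They set the SRW aside because of the duality gap in \eqref{eq:def}. One of their two synthetic benchmarks is a pair of Gaussians, on which they found the parameters much harder to tune.

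For Gaussians the inner OT problem has a closed form, so the only difficulty left is the choice of the subspace. Stationarity does not resolve it. For $\mu=\NN(0,I_2)$, $\nu=\NN(0,\Diag(0,(1+\gamma)^2))$ with $0<\gamma<1$, and a unit vector $w$, we have $F(w)=(1-(1+\gamma)|w_2|)^2$. This function has a strict local maximum of value $\gamma^2$, while $\PP_1^2=1$. This paper therefore asks the following question.
\begin{quote}
\emph{For two Gaussians, how large is the duality gap, and how well can the best subspace be found in polynomial time?}
\end{quote}

Little seems to be known. For general measures $\SR_1/\PP_1$ is unbounded, even in a fixed dimension, because $\SR_1^2\ge\WW^2/d$ \cite{PC} while $\WW$ is not bounded by a multiple of $\PP_1$ \cite{Zig}; see also \cite{NWS}. Wang, Boedihardjo and Xie \cite{WBX} proved NP-hardness of exact computation for a discrete kernel version with $k=1$, and bounded the rank of a solution of its relaxation. The closest work is by Brockmeier et al.\ \cite{Bro}, who find the globally optimal direction for the max-sliced Bures divergence. This covers $k=1$ for centered Gaussians. For general $k$, we know of no guarantee beyond the factor $\max\{1/k,k/d\}$, which follows at once from Lemma~\ref{lem:frame} below and can be as small as $d^{-1/2}$.

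\paragraph{Our contributions.} Let $\mu$ and $\nu$ be Gaussian, with arbitrary means and possibly singular covariances.
\begin{enumerate}
\item We prove that the duality gap is bounded independently of the dimension and the conditioning (Theorem~\ref{thm:main}):
\begin{equation}\label{eq:main}
\PP_\ell^2\ \ge\ \frac{\ell}{\ell+k-1}\,\SR_k^2\qquad\text{for all }k,\ell\in[d].
\end{equation}
In particular, $\PP_1=\SR_1$ and $\PP_k\le\SR_k\le\sqrt2\,\PP_k$.

\item We give a deterministic greedy algorithm that achieves \eqref{eq:main} up to a factor $1-2\epsilon$ with $\tilde O(\ell d^3\epsilon^{-1/2})$ arithmetic operations. Like RBCD, it updates a subspace and a pair of dual potentials together. Its output is therefore a starting point for RBCD, and the descent property of RBCD preserves the guarantee (Corollary~\ref{cor:rbcd}).

\item We show that the infimum of $\PP_k^2/\SR_k^2$ is at most $2\sqrt2-2\approx0.828$. We also show that $\PP_{d-1}<\SR_2$ is possible for every $d\ge3$. Thus the factor in \eqref{eq:main} cannot be replaced by $1$ for any $2\le k\le\ell<d$.

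\item We prove that approximating $\PP_k$ within some absolute constant factor is NP-hard, even for centered Gaussians whose covariances have eigenvalues in a fixed compact subset of $(0,\infty)$ (Theorem~\ref{thm:hard}). Exact computation is W[1]-hard with parameter $k$.
\end{enumerate}
In short, the Gaussian PRW has a constant-factor approximation algorithm and, unless $\mathrm P=\mathrm{NP}$, no polynomial-time approximation scheme. We do not determine the best constants.

\paragraph{Organization.} Section~\ref{sec:prel} collects facts on Gaussian OT. Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:analysis} analyzes it. Section~\ref{sec:gap} gives the examples with a duality gap, and Section~\ref{sec:hard} proves the hardness results. Section~\ref{sec:con} concludes.

\section{Preliminaries on Gaussian Optimal Transport}\label{sec:prel}

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

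\begin{proposition}[{\cite[Lemma 1, Theorem 1, Proposition 1]{PC}}]\label{prop:PC}
On measures with finite second moments, $\PP_k$ is a metric, the minimum defining $\SR_k$ is attained, and
\[
\SR_k^2=\max\{F(\Omega^{1/2})\mid 0\preceq\Omega\preceq I,\ \Tr\Omega=k\}.
\]
\end{proposition}

From now on $\mu=\NN(m_\mu,A)$, $\nu=\NN(m_\nu,B)$ and $m:=m_\mu-m_\nu$. For $w\in\R^d$ define
\[
h(w):=(m^\top w)^2+\big(\sqrt{w^\top Aw}-\sqrt{w^\top Bw}\big)^2 .
\]
The next lemma is classical. For $m=0$ it is the Fuchs--Caves description of the Bures distance by an optimal measurement \cite{FC}.

\begin{lemma}\label{lem:frame}
For $L\in\R^{d\times\ell}$, the value $F(L)$ is the maximum of $\sum_ih(Le_i)$ over orthonormal bases $e_1,\dots,e_\ell$ of $\R^\ell$. In particular,
\begin{equation}\label{eq:frame}
\PP_k^2=\max\Big\{\sum_{i=1}^kh(w_i)\ \Big|\ w_1,\dots,w_k\in\R^d\text{ orthonormal}\Big\}.
\end{equation}
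\end{lemma}
\begin{proof}
The Cauchy--Schwarz inequality gives $w^\top V_\pi w\ge h(w)$ for every $\pi$. Hence $F(L)\ge\sum_ih(Le_i)$ for every orthonormal basis.

For the converse, put $A'=L^\top AL$ and $B'=L^\top BL$. Both sides of the claimed identity are continuous functions of $(L^\top m,A',B')$ alone, so we may assume $A',B'\succ0$. The matrix
\[
T=A'^{-1/2}(A'^{1/2}B'A'^{1/2})^{1/2}A'^{-1/2}\succ0
\]
satisfies $TA'T=B'$. Let $(e_i)$ be an orthonormal eigenbasis of $T$, with eigenvalues $t_i$. Then $e_i^\top B'e_i=t_i^2e_i^\top A'e_i$. The affine transport map with linear part $T$ has cost
\[
\|L^\top m\|^2+\sum_i(1-t_i)^2e_i^\top A'e_i=\sum_ih(Le_i).\qedhere
\]
\end{proof}

It follows that there is no duality gap for $k=1$.

\begin{lemma}\label{lem:one}
There is a coupling $\pi\in\Pi(\mu,\nu)$ with $V_\pi\preceq\PP_1^2\,I$.
\end{lemma}
\begin{proof}
By homogeneity, $h(w)\le\PP_1^2\|w\|^2$. Lemma~\ref{lem:frame} then gives $F(\Omega^{1/2})\le\PP_1^2\Tr\Omega$ for all $\Omega\succeq0$. By Proposition~\ref{prop:PC}, $\min_\pi\lambda_{\max}(V_\pi)=\SR_1^2\le\PP_1^2$.
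\end{proof}

\section{A Greedy Deflation Algorithm for Computing the PRW}\label{sec:alg}

The algorithm finds the direction in which the two Gaussians differ most. It rescales them in that direction by reciprocal factors, so that their variances there nearly agree, and then repeats. Reciprocal scalings preserve the inner product $x^\top y$, which is the only part of the quadratic cost that depends on the coupling.

Call a pair $(P,R)$ \emph{admissible} if $P$ is an orthogonal projector, $R$ is invertible, and $R-I=P(R-I)P$. Thus $R$ and $R^{-\top}$ preserve $\range P$ and are the identity on its orthogonal complement. With $\bar x=x-m_\mu$ and $\bar y=y-m_\nu$, define
\begin{equation}\label{eq:pot}
\begin{aligned}
\phi(x)&:=\|Pm\|^2+2m^\top P\bar x+\|\bar x\|^2-\|R\bar x\|^2,\\
\psi(y)&:=-2m^\top P\bar y+\|\bar y\|^2-\|R^{-\top}\bar y\|^2,\\
z(x,y)&:=(I-P)m+R\bar x-R^{-\top}\bar y .
\end{aligned}
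\end{equation}
The dual value of the pair is
\begin{equation}\label{eq:Phi}
\Phi(P,R):=\E_\mu\phi+\E_\nu\psi=\|Pm\|^2+\Tr(A+B)-\Tr(RAR^\top+R^{-\top}BR^{-1}).
\end{equation}

\begin{lemma}\label{lem:id}
If $(P,R)$ is admissible, then for all $x,y\in\R^d$,
\[
(I-P)(x-y)=(I-P)z(x,y),\qquad \|P(x-y)\|^2=\phi(x)+\psi(y)+\|Pz(x,y)\|^2 .
\]
In particular, $F(U)\ge\Phi(P,R)$ when $P=UU^\top$.
\end{lemma}
\begin{proof}
The vectors $\bar x-\bar y$ and $R\bar x-R^{-\top}\bar y$ have the same image under $I-P$. This proves the first identity. It also gives
\begin{align*}
\|P(\bar x-\bar y)\|^2-\|Pz(x,y)\|^2&=\|\bar x-\bar y\|^2-\|R\bar x-R^{-\top}\bar y\|^2\\
&=\|\bar x\|^2-\|R\bar x\|^2+\|\bar y\|^2-\|R^{-\top}\bar y\|^2 .
\end{align*}
Expanding $\|Pm+P(\bar x-\bar y)\|^2$ now proves the second identity. Integrating that identity against any coupling proves the last claim.
\end{proof}

The scaling factors are taken from a finite grid. Fix $\epsilon\in(0,1/3]$. If $A\ne B$, set
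\begin{equation}\label{eq:grid}
\chi:=\frac{\Tr(A+B)}{\|A-B\|_2}\ge1,\qquad \vartheta:=\frac{\sqrt{\epsilon/d}}{2\chi},\qquad
\Theta:=\{0\}\cup\{\pm\vartheta(1+\sqrt\epsilon)^i\mid 0\le i\le i_{\max}\},
\end{equation}
where $i_{\max}$ is the least integer with $\vartheta(1+\sqrt\epsilon)^{i_{\max}}\ge\log(1/\epsilon)$. If $A=B$, set $\Theta:=\{0\}$. The method is stated in Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{Greedy Deflation}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $m$, $A$, $B$, a dimension $\ell\in[d]$, and $\epsilon\in(0,1/3]$. Set $P_0=0$ and $R_0=I$.
\FOR{$j=0,1,\dots,\ell-1$}
\STATE Set $m_j=(I-P_j)m$, $A_j=R_jAR_j^\top$ and $B_j=R_j^{-\top}BR_j^{-1}$.
\STATE For $\theta\in\Theta$, form $H_j(\theta)=m_jm_j^\top+(1-e^\theta)A_j+(1-e^{-\theta})B_j$.
\STATE Choose $\theta_j\in\Theta$ maximizing $\lambda_{\max}(H_j(\theta))$. Let $\gamma_j$ be this eigenvalue and $w_j$ a unit eigenvector for it.
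\STATE Set $R_{j+1}=\big(I+(e^{\theta_j/2}-1)w_jw_j^\top\big)R_j$.
\STATE Let $P_{j+1}$ project onto a $(j+1)$-dimensional subspace containing $\range P_j$ and $w_j$.
\ENDFOR
\STATE \textbf{Output:} $(P_\ell,R_\ell)$, and $U\in\St(d,\ell)$ with $UU^\top=P_\ell$.
\end{algorithmic}
\end{algorithm}

By induction, every pair $(P_j,R_j)$ is admissible. We write $\Phi_j:=\Phi(P_j,R_j)$, so that $\Phi_0=0$. If $A=B$, then $\Phi_j=\|m\|^2=\WW^2(\mu,\nu)$ for all $j\ge1$, and the algorithm is exact. We therefore assume $A\ne B$ in the analysis.

\section{Approximation Analysis}\label{sec:analysis}

Let
\[
\delta_j:=\PP_1^2\big(\NN(m_j,A_j),\,\NN(0,B_j)\big)
\]
be the best one-dimensional value of the deflated pair. We show that iteration $j$ gains almost $\delta_j$, and that $\delta_j$ can be small only when $\Phi_j$ is not far below $\SR_k^2$. We begin with the error caused by the grid.

\begin{lemma}\label{lem:grid}
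For all $a,b\ge0$,
\[
\max_{\theta\in\Theta}\big[(1-e^\theta)a+(1-e^{-\theta})b\big]\ge(1-\epsilon)(\sqrt a-\sqrt b)^2-\vartheta^2(a+b).
\]
\end{lemma}
\begin{proof}
By symmetry and continuity, assume $b>a>0$. Put $s=\frac12\log(b/a)$. Then
\[
(\sqrt a-\sqrt b)^2=4\sqrt{ab}\,\sinh^2\tfrac s2,\qquad
(1-e^\theta)a+(1-e^{-\theta})b=4\sqrt{ab}\,\big(\sinh^2\tfrac s2-\sinh^2\tfrac{s-\theta}2\big).
\]
Let $\theta$ be the largest grid point not exceeding $s$. If $\theta=0$, then $s<\vartheta\le1$. Hence $(\sqrt a-\sqrt b)^2\le2(a+b)\sinh^2(\vartheta/2)\le\vartheta^2(a+b)$, and the claim holds.

If $\theta>0$, it suffices to show $\sinh\frac{s-\theta}2\le\sqrt\epsilon\sinh\frac s2$. When $\theta=\max\Theta$, this follows from $\sinh\frac{s-\theta}2\le e^{-\theta/2}\sinh\frac s2$. Otherwise $s-\theta\le\sqrt\epsilon\,s$, and it follows from the convexity of $\sinh$ on $[0,\infty)$.
\end{proof}

\begin{lemma}[Increase of $\Phi$]\label{lem:inc}
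For $0\le j<\ell$, we have $\Phi_{j+1}\ge\Phi_j$ and
\[
\Phi_{j+1}-\Phi_j\ge(1-\epsilon)\delta_j-\frac{\epsilon}{2d}\,\PP_1^2(\mu,\nu).
\]
\end{lemma}
\begin{proof}
Define $A_\ell$ and $B_\ell$ as in line 3 of the algorithm. The update of $R_j$ gives
\begin{equation}\label{eq:trace}
\begin{aligned}
\Tr(A_j+B_j)-\Tr(A_{j+1}+B_{j+1})&=(1-e^{\theta_j})w_j^\top A_jw_j+(1-e^{-\theta_j})w_j^\top B_jw_j\\
&=\gamma_j-(m_j^\top w_j)^2 .
\end{aligned}
\end{equation}
Also, $\|P_{j+1}m\|^2-\|P_jm\|^2=\|P_{j+1}m_j\|^2\ge(m_j^\top w_j)^2$. By \eqref{eq:Phi}, $\Phi_{j+1}-\Phi_j\ge\gamma_j$.

Since $0\in\Theta$, we have $\gamma_j\ge\|m_j\|^2$. So $\gamma_j$ and \eqref{eq:trace} are both nonnegative, and $\Tr(A_j+B_j)\le\Tr(A+B)$ for every $j$. Take a unit vector $w$ attaining $\delta_j$, and apply Lemma~\ref{lem:grid} to $a=w^\top A_jw$ and $b=w^\top B_jw$. This yields
\[
\gamma_j\ge(1-\epsilon)\delta_j-\vartheta^2\Tr(A+B).
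\]
Finally, $(\sqrt a-\sqrt b)^2\ge(a-b)^2/(2a+2b)$ whenever $a+b>0$. Evaluating $h$ at a unit eigenvector of $A-B$ whose eigenvalue has the largest modulus, we get
\[
\PP_1^2(\mu,\nu)\ge\frac{\|A-B\|_2^2}{2\Tr(A+B)}=\frac{2d}{\epsilon}\,\vartheta^2\Tr(A+B).\qedhere
\]
\end{proof}

The next lemma is the main step. It turns the absence of a gap for the deflated pair at $k=1$ into a bound on $\SR_k$ for the original pair.

\begin{lemma}[Upper bound on the SRW]\label{lem:key}
For $0\le j<\ell$ and $k\in[d]$,
\[
\SR_k^2(\mu,\nu)\le\Phi_j+(j+k)\delta_j .
\]
\end{lemma}
\begin{proof}
Write $(P,R)=(P_j,R_j)$. By Lemma~\ref{lem:one}, there is a coupling $(X',Y')$ of $\NN(m_j,A_j)$ and $\NN(0,B_j)$ with $\E(X'-Y')(X'-Y')^\top\preceq\delta_jI$. Set
\[
X=m_\mu+R^{-1}(X'-m_j),\qquad Y=m_\nu+R^\top Y'.
\]
The law $\pi$ of $(X,Y)$ belongs to $\Pi(\mu,\nu)$, and $z(X,Y)=X'-Y'$. Let $V=V_\pi$. Since $\rank P=j$, Lemma~\ref{lem:id} gives
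\[
\Tr(PVP)\le\Phi_j+j\delta_j,\qquad (I-P)V(I-P)\preceq\delta_jI .
\]
Now decompose
\[
V=V^{1/2}PV^{1/2}+V^{1/2}(I-P)V^{1/2}.
\]
The two summands are positive semidefinite, and they have the same eigenvalues as $PVP$ and $(I-P)V(I-P)$, respectively. For any $U\in\St(d,k)$, the first summand therefore contributes at most $\Phi_j+j\delta_j$ to $\Tr(U^\top VU)$, and the second contributes at most $k\delta_j$.
\end{proof}

We can now prove the main approximation result. As usual, we count a symmetric eigendecomposition as $O(d^3)$ arithmetic operations.

\begin{theorem}\label{thm:main}
For all $k,\ell\in[d]$, the output $U\in\St(d,\ell)$ of Algorithm~\ref{alg} satisfies
\[
F(U)\ \ge\ \Phi_\ell\ \ge\ (1-2\epsilon)\,\frac{\ell}{\ell+k-1}\,\SR_k^2(\mu,\nu).
\]
The algorithm uses $O\big(\ell d^3\epsilon^{-1/2}\log(d\chi/\epsilon)\big)$ arithmetic operations. Consequently, \eqref{eq:main} holds for every pair of Gaussians.
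\end{theorem}
\begin{proof}
Multiply the bound of Lemma~\ref{lem:key} by $1-\epsilon$ and apply Lemma~\ref{lem:inc}. Using $\Phi_j\ge0$, $j+k\le2d$ and $\PP_1\le\SR_k$, we obtain
\[
(1-\epsilon)\SR_k^2\le\Phi_j+(j+k)(\Phi_{j+1}-\Phi_j)+\epsilon\SR_k^2 .
\]
That is,
\[
(1-2\epsilon)\SR_k^2\le(j+k)\Phi_{j+1}-(j+k-1)\Phi_j .
\]
Summing over $j=0,\dots,\ell-1$ gives $\ell(1-2\epsilon)\SR_k^2\le(\ell+k-1)\Phi_\ell$. Lemma~\ref{lem:id} gives $F(U)\ge\Phi_\ell$. The cost of an iteration is dominated by $|\Theta|=O(\epsilon^{-1/2}\log(d\chi/\epsilon))$ eigendecompositions. Letting $\epsilon\to0$ proves \eqref{eq:main}.
\end{proof}

\begin{remark}
Recursions of this kind are standard in greedy approximation \cite{Jones,SGS}. The ingredients specific to our problem are the reciprocal deflation and Lemma~\ref{lem:key}, in which no smoothness constant or condition number appears.
\end{remark}

We now return to discrete measures. It is shown in \cite[Section 4]{HML} that, with their step size and $\eta=\epsilon_2/(4\log n+2)$, no block update of RBCD increases the function $g$ in \eqref{eq:g}. The method stops at an $(\epsilon_1,\epsilon_2)$-stationary point $(\hat\pi,\hat U)$, where $\epsilon_1\ge\epsilon_2>0$ are its tolerances. We only use the monotonicity of $g$.

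\begin{corollary}[A global guarantee for RBCD]\label{cor:rbcd}
Let $\mu_n,\nu_n$ be discrete measures with positive weights. Let $\mu,\nu$ be the Gaussians with the same means and covariances, and put $\Delta:=\PP_k(\mu_n,\mu)+\PP_k(\nu_n,\nu)$. Run Algorithm~\ref{alg} on $\mu,\nu$ with $\ell=k$, and let $\phi,\psi$ be the potentials \eqref{eq:pot} of its output. Start RBCD from
\[
U^0=U,\qquad u_i^0=\phi(x_i)/\eta,\qquad v_j^0=\psi(y_j)/\eta .
\]
Then the stationary point that RBCD returns satisfies
\[
\min_{\pi\in\Pi(\mu_n,\nu_n)}\Tr(\hat U^\top V_\pi\hat U)\ \ge\ (1-2\epsilon)\frac{k}{2k-1}\big(\PP_k(\mu_n,\nu_n)-\Delta\big)_+^2-\frac{\epsilon_2}2 .
\]
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:id}, all exponents in \eqref{eq:g} are nonpositive at the starting point. Since $\phi$ and $\psi$ are quadratic, $r^\top u^0+c^\top v^0=\Phi_k/\eta$. Hence $g\le2\log n-\Phi_k/\eta$ at the starting point, and so at every iterate.

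The log-sum-exp in \eqref{eq:g} is at least the $\pi$-average of its exponents. Thus $g(u,v,U)\ge-\Tr(U^\top V_\pi U)/\eta$ for all $(u,v,U)$ and all $\pi\in\Pi(\mu_n,\nu_n)$. It follows that
\[
\Tr(\hat U^\top V_\pi\hat U)\ge\Phi_k-2\eta\log n\ge\Phi_k-\epsilon_2/2 .
\]
Now apply Theorem~\ref{thm:main}, together with $\SR_k(\mu,\nu)\ge\PP_k(\mu,\nu)\ge\PP_k(\mu_n,\nu_n)-\Delta$.
\end{proof}

When $\mu_n$ and $\nu_n$ are empirical measures of two fixed Gaussians, $\Delta\to0$ almost surely as $n\to\infty$.

\section{Examples with a Duality Gap}\label{sec:gap}

The first example has two covariances of equal rank with different ranges, like the Gaussian benchmark in \cite{PC,HML}.

\begin{proposition}\label{prop:gap}
Let $1\le j<s$ be integers, and put $d=2s$, $k=s+j$ and $\omega=j/s$. There are centered Gaussians on $\R^d$, with covariances of rank $s$, such that
\[
\frac{\PP_k^2}{\SR_k^2}\le\frac{1+\omega^2}{1+\omega}.
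\]
The right-hand side is $5/6$ for $(d,k)=(4,3)$, and it tends to $2\sqrt2-2$ as $\omega\to\sqrt2-1$.
\end{proposition}
\begin{proof}
Let $\xi,\xi'$ be standard Gaussian vectors in $\R^s$. Let $\mu$ and $\nu$ be the laws of
\[
X=\tfrac12(\omega^{-1/2}\xi,\ \xi),\qquad Y=\tfrac12(\omega^{-1/2}\xi',\ -\xi').
\]
The matrix $\Omega=\Diag(\omega I_s,I_s)$ has trace $k$. The vectors $\Omega^{1/2}X=\frac12(\xi,\xi)$ and $\Omega^{1/2}Y=\frac12(\xi',-\xi')$ are orthogonal under every coupling. Hence $\SR_k^2\ge F(\Omega^{1/2})=s$.

Now let $U\in\St(d,k)$. By a dimension count, $\range U$ contains $E\times\{0\}$ for some $j$-dimensional subspace $E\subset\R^s$. Let $K$ act as $1$ on $E$ and as $(1-\omega)/(1+\omega)$ on $E^\perp$. Take $(\xi,\xi')$ jointly Gaussian with $\E\xi\xi'^\top=K$. For this coupling,
\[
V_\pi=\Diag\Big(\frac{I-K}{2\omega},\ \frac{I+K}2\Big).
\]
This matrix acts as $0$ on $E\times\{0\}$, as $1$ on $\{0\}\times E$, and as $1/(1+\omega)$ on $E^\perp\times E^\perp$. Since $\range U$ contains its $j$-dimensional kernel, $\Tr(U^\top V_\pi U)$ is at most the sum of its $s$ largest eigenvalues. Therefore
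\[
F(U)\le j+\frac{s-j}{1+\omega}=s\,\frac{1+\omega^2}{1+\omega}.\qedhere
\]
\end{proof}

By \eqref{eq:main}, a subspace of dimension $\ell\ge k/\epsilon$ recovers a fraction $1-\epsilon$ of $\SR_k^2$. The next example shows that recovering all of it can require the whole space.

\begin{proposition}\label{prop:full}
For every $d\ge3$ there are centered Gaussians on $\R^d$ with $\PP_{d-1}<\SR_2$.
\end{proposition}
\begin{proof}
Let $G$ be lower triangular, with $G_{ij}=d^{\,i-j}$ for $i\ge j$. For $t\in(0,1)$ put
\[
S=\Diag(t,t^2,\dots,t^d),\qquad A=S^{-1}G^\top GS^{-1},\qquad B=(I-S)A(I-S).
\]

We first bound $\SR_2$ from below. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $G^\top G$. Comparing $G$ with the rank-one matrix $(d^{\,i-j})_{i,j}$ shows that
\[
\sum_{i\ge2}\lambda_i\le\sum_{i<j}d^{2(i-j)}\le\frac d{d^2-1}.
\]
Let $\Omega$ act as $1$ on a top eigenvector of $G^\top G$ and as $1/(d-1)$ on its orthogonal complement, so that $\Tr\Omega=2$. Under any coupling, $\E X_iY_i\le\sqrt{A_{ii}B_{ii}}=(1-t^i)A_{ii}$. Hence $\E\langle X-Y,SX\rangle\ge\sum_it^{2i}A_{ii}=\|G\|_F^2$. The covariance of $SX$ is $G^\top G$, and so
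\[
\E\|\Omega^{1/2}(X-Y)\|^2\ge2\E\langle X-Y,SX\rangle-\E\|\Omega^{-1/2}SX\|^2\ge\|G\|_F^2-(d-2)\sum_{i\ge2}\lambda_i .
\]
Thus $\SR_2^2\ge\|G\|_F^2-\frac{d(d-2)}{d^2-1}$ for every $t$. The last fraction is less than $1$, so it remains to show
\begin{equation}\label{eq:limsup}
\limsup_{t\to0}\PP_{d-1}^2\le\|G\|_F^2-1 .
\end{equation}

Take a sequence $t\to0$ attaining the upper limit, and optimal vectors $w_1,\dots,w_{d-1}$ in \eqref{eq:frame}. Along a subsequence, $w_i\to\bar w_i$ and $S^{-1}w_i/\|S^{-1}w_i\|\to z_i$. Put $f_i=Gz_i/\|Gz_i\|$ and $\alpha_i=f_i^\top G\bar w_i$. Since $\|GS^{-1}w_i\|\to\infty$,
\[
h(w_i)=\big(\|GS^{-1}w_i\|-\|GS^{-1}w_i-Gw_i\|\big)^2\longrightarrow\alpha_i^2 .
\]
Let $p$ be the index of the last nonzero coordinate of $\bar w_i$. Then $\|S^{-1}w_i\|$ is at least of order $t^{-p}$, so the first $p-1$ coordinates of $z_i$ vanish. The same holds for $f_i$, because $G$ is lower triangular. Hence $f_i\bar w_i^\top$ is lower triangular.

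The matrix $L=\sum_{i<d}\alpha_if_i\bar w_i^\top$ is therefore lower triangular and singular, so it has a zero on its diagonal. The diagonal entries of $G$ equal $1$, and the matrices $f_i\bar w_i^\top$ are orthonormal. Therefore $1\le\|G-L\|_F^2=\|G\|_F^2-\sum_i\alpha_i^2$, which proves \eqref{eq:limsup}.
\end{proof}

\section{Hardness of Approximation}\label{sec:hard}

In this section both Gaussians are centered. The reductions rest on the fact that the PRW detects whether a nonsymmetric matrix has $k$ orthonormal eigenvectors.

\subsection{Orthogonal Eigenvectors}

\begin{lemma}\label{lem:eig}
Let $N=W\Lambda W^{-1}$, where $\Lambda$ is diagonal with entries in $[q]$. Put $\kappa=\|W\|_2\|W^{-1}\|_2$, $\mathcal L_a=\ker(N-aI)$, and
\begin{equation}\label{eq:AB}
A=(N+I)^\top(N+I),\qquad B=N^\top N .
\end{equation}
Every unit vector $w$ satisfies $h(w)\le1$, with equality if $w$ is an eigenvector of $N$. Moreover,
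\[
\min_{a\in[q]}\dist(w,\mathcal L_a)^2\le4(q+1)^2\kappa^3\,(1-h(w)).
\]
In particular, $\PP_k^2\le k$, with equality if and only if $N$ has $k$ orthonormal eigenvectors.
\end{lemma}
\begin{proof}
Put $x=(N+I)w$, $y=Nw$ and $t=\|y\|/\|x\|$. Then $0<t\le\|N(N+I)^{-1}\|_2\le\kappa$, and
\[
1-h(w)=\|x-y\|^2-(\|x\|-\|y\|)^2=\|y-tx\|^2/t .
\]
This is nonnegative, and it vanishes at eigenvectors.

Choose $a\in[q]$ so that $a/(a+1)$ is closest to $t$. For $b\in[q]$ with $b\ne a$,
\[
|b-t(b+1)|\ge\frac{b+1}2\Big|\frac b{b+1}-\frac a{a+1}\Big|\ge\frac1{2(q+1)} .
\]
Let $\zeta$ be obtained from $W^{-1}w$ by setting to zero the coordinates on which $\Lambda$ equals $a$. Since $W^{-1}(y-tx)=(\Lambda-t(\Lambda+I))W^{-1}w$, we get $\|\zeta\|\le2(q+1)\|W^{-1}\|_2\|y-tx\|$. The distance bound follows from $\dist(w,\mathcal L_a)\le\|W\zeta\|$. The last claim follows from \eqref{eq:frame}.
\end{proof}

\begin{proposition}\label{prop:W1}
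Given positive definite integer matrices $A,B$ and an integer $k$, deciding whether $\PP_k^2\ge k$ is NP-hard, and W[1]-hard with parameter $k$.
\end{proposition}
\begin{proof}
We reduce from the independent set problem, which has both properties \cite{DF}. Given a graph, take one coordinate for each vertex $v$ and one for each edge $f$, with standard basis vectors $e_v$ and $e_f$. The vectors
\[
w_v=e_v+\sum_{f\ni v}e_f,\qquad w_f=e_f+\sum_vw_v
\]
form a basis of the integer lattice. Each $w_f$ has positive entries, so the only orthogonal pairs are $(w_v,w_{v'})$ with $v,v'$ distinct and nonadjacent. Let $W$ have these vectors as columns, and let $\Lambda=\Diag(1,\dots,d)$. For $k\ge2$, Lemma~\ref{lem:eig} shows that $\PP_k^2\ge k$ exactly when the graph has an independent set of size $k$.
\end{proof}

\begin{remark}
For each fixed $k$, the inequality $\PP_k^2\ge\beta$ with rational data can be decided in polynomial time. By \eqref{eq:frame}, it is equivalent to the real solvability of the $O(k^2)$ quadratic equations
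\[
w_i^\top w_j=\delta_{ij},\quad a_i^2=w_i^\top Aw_i,\quad b_i^2=w_i^\top Bw_i,\quad a_ib_i=c_i^2,\quad \sum_i(a_i-b_i)^2=\beta+c_0^2 .
\]
Systems with a fixed number of quadratic equations are decidable in polynomial time \cite{GP}.
\end{remark}

\subsection{A Constant Gap for Well-Conditioned Covariances}

The matrices in Proposition~\ref{prop:W1} have $d$ distinct eigenvalues, so Lemma~\ref{lem:eig} gives no constant gap for them. To obtain one, we keep $q$ and $\kappa$ bounded. The eigenspaces are then large, and a solution may use arbitrary subspaces of them. We must force these subspaces to be close to coordinate subspaces, using only a bounded number of matrix constraints. We need two known results.

\begin{theorem}[{\cite[Section 2.1]{Feige}}]\label{thm:feige}
There is $\beta>0$ such that the following problem is NP-hard. The input is a CNF formula in which each clause has exactly three literals, on distinct variables, and each variable occurs in exactly five clauses. The task is to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\beta$ of the clauses.
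\end{theorem}

\begin{theorem}[{Property (T) of $\mathrm{SL}_3(\mathbb Z)$; see \cite[Chapters 1 and 4]{BHV}}]\label{thm:T}
Let $g_1,\dots,g_6$ be the elementary matrices $I+e_ie_j^\top$, $i\ne j$, which generate $\mathrm{SL}_3(\mathbb Z)$. There is a constant $C_0$ with the following property. In every orthogonal representation $\sigma$ of this group, every vector $\xi$ lies within distance $C_0\max_s\|\sigma(g_s)\xi-\xi\|$ of the subspace of invariant vectors.
\end{theorem}

Applying a spectral gap to the conjugation action is an idea from the construction of dimension expanders and quantum expanders \cite{LZ,Harrow}. We use it as follows.

Let $n\ge1$, let $p$ be a prime, and assume $r:=p^2+p+1\ge n$. Let $\rho$ be the representation of $\mathrm{SL}_3(\mathbb Z)$ on $\R^r$ that permutes the $r$ points of the projective plane over $\mathbb F_p$. Let $Z$ be the cyclic shift on $\R^r$. Define seven block diagonal permutation matrices of size $D:=nr$ by
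\[
O_s=I_n\otimes\rho(g_s)\quad(1\le s\le6),\qquad O_7=\Diag(Z,Z^2,\dots,Z^n).
\]
In the rest of this section, $C$ denotes an absolute constant that may change from line to line.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $0\preceq Q\preceq I_D$ and $\tau=\max_{s\le7}\|QO_s-O_sQ\|_F$. There is a diagonal matrix $0\preceq X\preceq I_n$ with
\[
\|Q-X\otimes I_r\|_F\le C(\tau+\sqrt n).
\]
\end{lemma}
\begin{proof}
Let $\bar Q$ be the average of the conjugates of $Q$ under the finite group $I_n\otimes\rho(\mathrm{SL}_3(\mathbb Z))$. This is the orthogonal projection of $Q$ onto the invariant matrices. Hence $\|Q-\bar Q\|_F\le C_0\tau$ by Theorem~\ref{thm:T}.

The group $\mathrm{SL}_3(\mathbb Z)$ maps onto $\mathrm{SL}_3(\mathbb F_p)$, which acts doubly transitively on the projective plane. So each $r\times r$ block of $\bar Q$ is a combination of $I_r$ and $J:=\mathbf 1\mathbf 1^\top/r$. Thus
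\[
\bar Q=X_0\otimes(I_r-J)+X_1\otimes J .
\]
Here $0\preceq X_0,X_1\preceq I_n$, because $0\preceq\bar Q\preceq I$. It follows that
\[
\|Q-X_0\otimes I_r\|_F\le C_0\tau+\|X_1-X_0\|_F\le C_0\tau+\sqrt n .
\]

Let $X$ be the diagonal part of $X_0$. The $(v,v')$ block of the commutator of $X_0\otimes I_r$ with $O_7$ is $(X_0)_{vv'}(Z^{v'}-Z^v)$. For $v\ne v'$ we have $\|Z^{v'}-Z^v\|_F^2=2r$, since $r\ge n$. The commutator therefore has norm $\sqrt2\,\|(X_0-X)\otimes I_r\|_F$. Its norm is also at most $\tau+2\|Q-X_0\otimes I_r\|_F$. The triangle inequality completes the proof.
\end{proof}

\begin{theorem}\label{thm:hard}
There are absolute constants $\delta>0$ and $K\ge1$ for which the following problem is NP-hard. The input consists of symmetric integer matrices $A,B$ of size $d=3k$ with $K^{-1}I\preceq A,B\preceq KI$. The task is to distinguish between
\[
\PP_k^2\big(\NN(0,A),\NN(0,B)\big)=k\qquad\text{and}\qquad\PP_k^2\big(\NN(0,A),\NN(0,B)\big)<(1-\delta)k .
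\]
\end{theorem}

\begin{proof}
Let $\theta\in(0,1/2]$ be a small rational constant, to be fixed at the end, and put $\delta=\theta^4$. The constants $C$ below do not depend on $\theta$.

\medskip\noindent\emph{Construction.}
Take a formula as in Theorem~\ref{thm:feige}, with $n$ clauses. For $i,j\in[3]$, define $M_{ij}\in\{0,1\}^{n\times n}$ by setting $(M_{ij})_{vv'}=1$ exactly when literal $i$ of clause $v$ is the negation of literal $j$ of clause $v'$. Each row and column has at most five ones, so $\|M_{ij}\|_2\le5$. Let $p$ be the least prime that is at least $\max\{n,1/\theta\}$, and define $r$, $D$ and $O_s$ as above. Then $r\ge n$ and $\sqrt n\le\theta\sqrt D$.

We use the $27$ labels $(s,i)$ with $0\le s\le8$ and $i\in[3]$, identified with $1,\dots,27$ in lexicographic order. For labels $a=(s,i)<b=(s',j)$, define the $D\times D$ matrix
\[
\Gamma_{ab}=\begin{cases}
I&\text{if }s=s',\\
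I&\text{if }s=0<s'\text{ and }i\ne j,\\
O_s&\text{if }1\le s\le7,\ s'=8\text{ and }i\ne j,\\
M_{ij}\otimes I_r&\text{if }(s,s')=(1,2),\\
0&\text{otherwise.}
\end{cases}
\]
Let $W$ be the block upper triangular matrix given recursively by
\[
W_{aa}=I_D,\qquad W_{ab}=\Gamma_{ab}-\sum_{c<a}W_{ca}^\top W_{cb}\quad(a<b).
\]
Its block columns $W_a\in\R^{27D\times D}$ satisfy
\begin{equation}\label{eq:gram}
W_a^\top W_b=\Gamma_{ab}\qquad(a<b).
\end{equation}
There are only $27$ block rows, $\|\Gamma_{ab}\|_2\le5$, and $W^{-1}=\sum_{l=0}^{26}(I-W)^l$. Hence $W$ and $W^{-1}$ are integer matrices of operator norm at most $C$.

Put $\Lambda=\Diag(I_D,2I_D,\dots,27I_D)$ and $N=W\Lambda W^{-1}$, so that $\mathcal L_a=\range W_a$. Define $A,B$ by \eqref{eq:AB}, and set $d=27D$ and $k=9D$. These are integer matrices, computable in polynomial time. Their eigenvalues lie in $[K^{-1},K]$ for an absolute constant $K$.

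\medskip\noindent\emph{Satisfiable formulas.}
Fix a satisfying assignment, and choose one true literal in each clause. Let $X_i$ be the diagonal zero-one matrix marking the clauses in which literal $i$ was chosen, and let $Q_i=X_i\otimes I_r$. The projectors $Q_i$ sum to $I$ and commute with every $O_s$. Also $X_iM_{ij}X_j=0$ for all $i,j$. Hence $Q_i\Gamma_{ab}Q_j=0$ for all $a=(s,i)<b=(s',j)$.

By \eqref{eq:gram}, the subspaces $W_{(s,i)}\range Q_i\subset\mathcal L_{(s,i)}$ are mutually orthogonal. Their dimensions sum to $9D=k$. Lemma~\ref{lem:eig} gives $\PP_k^2=k$.

\medskip
For the converse, assume $\PP_k^2\ge(1-\theta^4)k$. In three steps we construct an assignment that violates at most $C\theta^2n$ clauses.

\medskip\noindent\emph{Step 1: from a subspace to projectors.}
Take optimal vectors in \eqref{eq:frame}, and assign each of them to a nearest eigenspace. Let $U_a$ have as columns the vectors assigned to $\mathcal L_a$, and let $\Pi_a$ be the orthogonal projector onto $\mathcal L_a$. By Lemma~\ref{lem:eig},
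\[
\sum_a\|(I-\Pi_a)U_a\|_F^2\le C\theta^4D .
\]
So the matrices $(I-\Pi_a)U_a$ have in total at most $C\theta^2D$ singular values larger than $\theta$. Discarding the corresponding right singular directions leaves mutually orthogonal subspaces $\mathcal U_a\subset\range U_a$ such that
\[
\sum_a\dim\mathcal U_a\ge9D-C\theta^2D,\qquad\|w-\Pi_aw\|\le\theta\|w\|\quad(w\in\mathcal U_a).
\]
In particular, $\|\Pi_aw\|\ge\|w\|/2$ on $\mathcal U_a$. Let $Q_a$ be the orthogonal projector of $\R^D$ onto $\{z\mid W_az\in\Pi_a\mathcal U_a\}$. Then $\rank Q_a=\dim\mathcal U_a$.

Let $a<b$, and take unit vectors $z\in\range Q_a$ and $z'\in\range Q_b$. Write $W_az=\Pi_aw$ and $W_bz'=\Pi_bw'$ with $w\in\mathcal U_a$ and $w'\in\mathcal U_b$. These two vectors are orthogonal and have norms at most $2\|W\|_2$. By \eqref{eq:gram},
\[
|z^\top\Gamma_{ab}z'|=|\langle\Pi_aw-w,\Pi_bw'\rangle+\langle w,\Pi_bw'-w'\rangle|\le8\|W\|_2^2\,\theta .
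\]
We have shown that
\begin{equation}\label{eq:step1}
\sum_a\rank Q_a\ge9D-C\theta^2D,\qquad\|Q_a\Gamma_{ab}Q_b\|_2\le C\theta\quad(a<b).
\end{equation}

\medskip\noindent\emph{Step 2: the projectors are nearly diagonal.}
Write $Y\approx Y'$ when $\|Y-Y'\|_F\le C\theta\sqrt D$. This relation is preserved under multiplication by matrices of bounded operator norm. By \eqref{eq:step1}, $Q_a\Gamma_{ab}Q_b\approx0$ for $a<b$.

Let $\Sigma_s=\sum_iQ_{(s,i)}$. Then
\[
\|I-\Sigma_s\|_F^2=D-\sum_i\rank Q_{(s,i)}+\sum_{i\ne j}\|Q_{(s,i)}Q_{(s,j)}\|_F^2 .
\]
Summing over the nine values of $s$ and using \eqref{eq:step1} gives $\Sigma_s\approx I$ for every $s$.

Suppose that $s<s'$ and that $\Gamma_{(s,i)(s',j)}$ equals the same orthogonal matrix $O$ for all $i\ne j$. Then
\[
Q_{(s,i)}O\approx Q_{(s,i)}O\Sigma_{s'}\approx Q_{(s,i)}OQ_{(s',i)}\approx\Sigma_sOQ_{(s',i)}\approx OQ_{(s',i)} .
\]
Applying this with $s=0$ gives $Q_{(s',i)}\approx Q_{(0,i)}$ for all $s'$. Applying it with $s'=8$ then gives $Q_{(0,i)}O_s\approx O_sQ_{(0,i)}$ for $1\le s\le7$. By Lemma~\ref{lem:rigid} and $\sqrt n\le\theta\sqrt D$, there are matrices $X_i=\Diag(x_{1i},\dots,x_{ni})$, with entries in $[0,1]$, such that
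\[
Q_{(s,i)}\approx X_i\otimes I_r\qquad\text{for all }s\text{ and }i .
\]

\medskip\noindent\emph{Step 3: rounding.}
Substitute the last relation into $\Sigma_0\approx I$ and into $Q_{(1,i)}(M_{ij}\otimes I_r)Q_{(2,j)}\approx0$. Squaring the norms and dividing by $r$ gives
\[
\sum_v\Big(1-\sum_ix_{vi}\Big)^2\le C\theta^2n,\qquad
\sum_{i,j}\sum_{v,v'}(M_{ij})_{vv'}\,x_{vi}^2x_{v'j}^2\le C\theta^2n .
\]
Say that literal $i$ of clause $v$ is \emph{selected} if $x_{vi}\ge1/4$. A clause with no selected literal contributes at least $1/16$ to the first sum. A contradictory pair of selected literals contributes at least $1/256$ to the second sum. Hence all but $C\theta^2n$ clauses contain a selected literal that contradicts no selected literal. These literals can all be made true simultaneously.

Finally, fix $\theta$ so that $C\theta^2<\beta$ for this last constant $C$. If every assignment violates at least $\beta n$ clauses, we conclude that $\PP_k^2<(1-\theta^4)k$. The result now follows from Theorem~\ref{thm:feige}.
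\end{proof}

\section{Conclusion}\label{sec:con}

For two Gaussians, the SRW determines the PRW up to a factor $\sqrt2$, and a sequence of eigenvalue problems finds a subspace with this guarantee. The same computation provides a starting point from which RBCD has a global guarantee on nearly Gaussian data. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method can come arbitrarily close to the optimum, even for well-conditioned covariances. Two constants remain undetermined. We have only shown that the infimum of $\PP_k^2/\SR_k^2$ lies in $[1/2,\,2\sqrt2-2]$, and the constant $\delta$ in Theorem~\ref{thm:hard} is very small. It would be interesting to know whether the best polynomial-time approximation ratio equals the worst-case duality gap.

\begin{thebibliography}{99}

\bibitem{BHV} B.~Bekka, P.~de la Harpe, and A.~Valette. \emph{Kazhdan's Property (T)}. Cambridge University Press, 2008.

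\bibitem{Bro} A.~J. Brockmeier, C.~C. Claros-Olivares, M.~S. Emigh, and L.~G. Sanchez Giraldo. Identifying the instances associated with distribution shifts using the max-sliced Bures divergence. In \emph{NeurIPS Workshop on Distribution Shifts}, 2021.

\bibitem{DF} R.~G. Downey and M.~R. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. \emph{Theoretical Computer Science}, 141, 1995.

\bibitem{Feige} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{Journal of the ACM}, 45(4), 1998.

\bibitem{FC} C.~A. Fuchs and C.~M. Caves. Mathematical techniques for quantum communication theory. \emph{Open Systems \& Information Dynamics}, 3, 1995.

\bibitem{GP} D.~Grigoriev and D.~V. Pasechnik. Polynomial-time computing over quadratic maps I: Sampling in real algebraic sets. \emph{Computational Complexity}, 14, 2005.

\bibitem{Harrow} A.~W. Harrow. Quantum expanders from any classical Cayley graph expander. \emph{Quantum Information \& Computation}, 8, 2008.

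\bibitem{HML} M.~Huang, S.~Ma, and L.~Lai. A Riemannian block coordinate descent method for computing the projection robust Wasserstein distance. In \emph{ICML}, 2021. arXiv:2012.05199.

\bibitem{JL} B.~Jiang and Y.-F. Liu. A Riemannian exponential augmented Lagrangian method for computing the projection robust Wasserstein distance. In \emph{NeurIPS}, 2023.

\bibitem{Jones} L.~K. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. \emph{Annals of Statistics}, 20(1), 1992.

\bibitem{Lin} T.~Lin, C.~Fan, N.~Ho, M.~Cuturi, and M.~I. Jordan. Projection robust Wasserstein distance and Riemannian optimization. In \emph{NeurIPS}, 2020. arXiv:2006.07458.

\bibitem{LZ} A.~Lubotzky and E.~Zelmanov. Dimension expanders. \emph{Journal of Algebra}, 319, 2008.

\bibitem{NWR} J.~Niles-Weed and P.~Rigollet. Estimation of Wasserstein distances in the spiked transport model. \emph{Bernoulli}, 28(4), 2022.

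\bibitem{NWS} J.~Niles-Weed and J.~Shkrob. Nearly sharp comparison results for sliced and max-sliced Wasserstein distances. arXiv:2608.13374, 2026.

\bibitem{PC} F.-P. Paty and M.~Cuturi. Subspace robust Wasserstein distances. In \emph{ICML}, 2019. arXiv:1901.08949.

\bibitem{SGS} S.~Shalev-Shwartz, A.~Gonen, and O.~Shamir. Large-scale convex minimization with a low-rank constraint. In \emph{ICML}, 2011.

\bibitem{WBX} J.~Wang, M.~Boedihardjo, and Y.~Xie. Statistical and computational guarantees of kernel max-sliced Wasserstein distances. In \emph{ICML}, 2025. arXiv:2405.15441.

\bibitem{Zig} A.~Zighem. Sharp comparisons of Wasserstein distances with their sliced variants. arXiv:2612.02888, 2026.

\end{thebibliography}

\end{document}
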